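# Large deviations for linear regressions with arbitrary separable regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal training loss of a regularized linear regression varies from one dataset to the next. For Gaussian design and noise, with $P$ predictors and $N$ observations at fixed $r=P/N$, Bartolucci, Caccioli, Caravelli and Vivo predicted its large deviations by a replica-symmetric calculation. We prove a large deviation principle, covering both tails, for every $r<1$, every bounded teacher and every separable regularizer that is bounded below. Neither convexity nor continuity is required, so best subset selection, SCAD, MCP and quantized weights are included. The lower tail is given by a Parisi-type formula, and the upper tail by several Parisi order parameters coupled through a Gram matrix. For $r\ge1$ we determine the lower tail under a mild condition. The rate function can be non-convex even for Ridge, so the predicted Legendre form does not hold in general.

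*Introduction -* When a model is selected from many candidate predictors, a small training loss may be an accident of the sample, and so may a large one. If the numbers of predictors and observations are comparable, both accidents are exponentially rare. The problem is to find the exponent.

Bartolucci, Caccioli, Caravelli and Vivo [1] addressed it with the replica method of Fyodorov and Le Doussal [2]. They obtained a scaled cumulant generating function with four scalar order parameters and took its Legendre transform as the rate function, for any separable regularizer. Their derivation is non-rigorous and assumes replica symmetry. That assumption is expected to fail for many non-convex penalties [3].

On the rigorous side, the typical behavior of convex regressions follows from Gaussian min-max comparison [4], and rare values of the Ridge prediction risk are studied in [5]. Typical free energies of the related perceptron, orthogonally invariant and Hopfield models were identified recently [6]. Large deviations of ground states are known in both tails for a quadratic form on the sphere [7]. For Ising mixed $p$-spin glasses, Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [8], following Talagrand [9], obtained the tail of unusually good optima. We know of no published large deviation principle for regression with a non-convex penalty.

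This Letter proves one. The main difficulty is the tail of unusually bad fits, in which the data must defeat competing solutions at all levels of estimation error at once.

*Model -* Put $\alpha=1/r$ and $N=\lfloor\alpha P\rfloor$. Let $X\in\mathbb R^{N\times P}$ and $\boldsymbol\epsilon\in\mathbb R^N$ have independent standard Gaussian entries, and let $\mathbf y=X\boldsymbol\beta/\sqrt P+\boldsymbol\epsilon$. We study

$$
H(\mathbf w)=\tfrac12\big|\mathbf y-X\mathbf w/\sqrt P\big|^2+\sum_{j=1}^Pg(w_j),\qquad \mathcal E=\inf_{\mathbf w}H(\mathbf w).\tag{1}
$$

The regularizer is any function $g:\mathbb R\to[0,\infty]$, normalized by $\inf g=0$. The teacher is of one of two kinds. A *fixed signal with profile* $\pi$ is deterministic, has uniformly bounded entries, and has empirical law tending to $\pi$. A *random teacher* has i.i.d. entries with a compactly supported law $p$, independent of $X$ and $\boldsymbol\epsilon$.

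*Summary of results -* Fix $\pi$ and a finite nonempty alphabet $A\subset\{g<\infty\}$. The admissible levels of the squared estimation error form the relative interior $I_A$ of

$$
\Big[\int\min_{w\in A}(\beta-w)^2\,\pi(\mathrm d\beta),\ \int\max_{w\in A}(\beta-w)^2\,\pi(\mathrm d\beta)\Big].
$$

An *ansatz* is a finite list of branches. Branch $a$ consists of:

- a weight $\theta_a>0$, a multiplier $\hat\chi_a\in\mathbb R$ and a level $\rho_a\in I_A$, with $T_a=1+\rho_a$;
- a vector $e_a$ in a common space $\mathbb R^d$, with $k_a=|e_a|^2\le T_a$;
- a positive nondecreasing step function $\nu_a$ on $[k_a,T_a)$.

Set $\kappa_a(t)=(1+\int_t^{T_a}\nu_a)^{-1}$, $\bar\kappa_a=\kappa_a(k_a)$, and

$$
G=\sum_a\theta_a\bar\kappa_a\,e_ae_a^\top,\qquad \Sigma_{ab}=\bar\kappa_a\bar\kappa_b\,e_a^\top(I-G)^{-1}e_b.\tag{2}
$$

We require $G\prec I$. Define single-site potentials by

$$
\begin{aligned}
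m_a(T_a,h;\beta)&=\min_{w\in A}\big[\hat\chi_a(\beta-w)^2-h(\beta-w)+g(w)\big],\\
m_a(t,h;\beta)&=-\nu^{-1}\log\mathbb E\,\mathrm e^{-\nu\, m_a(t',h+z;\beta)}.
\end{aligned}\tag{3}
$$

Here $[t,t')$ is a step on which $\nu_a=\nu$, and $z\sim\mathcal N(0,\alpha\int_t^{t'}\kappa_a^2)$. With $(h_a)\sim\mathcal N(0,\alpha\Sigma)$, the value of the ansatz is

$$
\mathcal P=\int\log\mathbb E\exp\Big[\sum_a\theta_am_a(k_a,h_a;\beta)\Big]\pi(\mathrm d\beta)+\sum_a\theta_a\Big(\frac\alpha2-\hat\chi_a\Big)\rho_a+\frac\alpha2\mathcal R,\tag{4}
$$

$$
\mathcal R=-\log\det(I-G)+\sum_{a,b}\theta_a\theta_b\Sigma_{ab}+\sum_a\theta_a\Big[\bar\kappa_a-\Sigma_{aa}+\int_{k_a}^{T_a}\kappa_a(1-\kappa_a)\Big].\tag{5}
$$

The empty ansatz has value $0$. For $s>0$, $\rho\in I_A$ and a finitely supported measure $\vartheta\ge0$ on $I_A$ of mass $|\vartheta|$, put

$$
\begin{aligned}
\Phi_{A,\rho}(s)&=s\,\sup\{\mathcal P:\ \text{one branch of level }\rho,\ \theta=1,\ e=0,\ \nu\ge s\},\\
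\Lambda_A(\vartheta)&=\sup\{\mathcal P:\ \textstyle\sum_a\theta_a\delta_{\rho_a}\le\vartheta\}.
\end{aligned}\tag{6}
$$

The exponents of the two tails are

$$
\psi^-_\pi(\xi)=\lim_{\xi'\downarrow\xi}\ \inf_{A,\rho}\ \sup_{s>0}\{\Phi_{A,\rho}(s)-s\xi'\},\qquad
\psi^+_\pi(\xi)=\sup_{A,\vartheta}\{|\vartheta|\xi-\Lambda_A(\vartheta)\}.\tag{7}
$$

**Theorem.**

1. *Let $r<1$. For every $g$ and every fixed signal with profile $\pi$, $\mathcal E/P$ satisfies a large deviation principle at speed $P$ with good rate function $\psi_\pi=\psi_\pi^-+\psi_\pi^+$. This function has a unique zero $\xi^\star$. It equals $\psi_\pi^-$ below $\xi^\star$ and $\psi_\pi^+$ above.*
2. *Let $r<1$. For every $g$ and a random teacher, the principle holds with $\psi(\xi)=\inf_\pi\{\mathrm{KL}(\pi\|p)+\psi_\pi(\xi)\}$.*
3. *Let $r\ge1$, and assume $g(w)\to\sup g\in[0,\infty]$ as $|w|\to\infty$. For a fixed signal, $-P^{-1}\log\mathbb P(\mathcal E\le P\xi)\to\psi_\pi^-(\xi)$ at every continuity point of $\psi_\pi^-$.*

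The condition in part 3 holds whenever $g$ is coercive or is a nondecreasing function of $|w|$. The action of [1] is a one-branch limit of (4). Section S5 checks this, and shows that $\psi$ is not convex for Ridge with a sufficiently sparse teacher and strong penalty. In that example Eq. (11) of [1] cannot hold.

*Sketch of the derivation -* We split the configurations into shells of fixed estimation error. An unusually good fit needs only one good shell. Its probability is governed by a fractional moment of a partition function, which we represent by a Poisson–Dirichlet sum of independent copies, as in [8].

An unusually bad fit requires joint negative moments for all shells. We add a small Gaussian perturbation and average the free energy over it *before* tilting the disorder. The Ghirlanda–Guerra identities then hold for each dataset separately, however atypical, so Panchenko's structure theorem [10] applies. The tilt acts only through a Gram matrix of overlaps between independently perturbed systems. Such overlaps also appear in the study of chaos [11].

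A log-determinant inequality gives a sign to a Guerra-type interpolation [12]. A cavity computation in the scheme of Aizenman, Sims and Starr [13] gives the matching bound. For $r<1$, log-concavity of the Wishart law turns the Laplace transforms into upper-tail probabilities and removes the finite alphabet. The Supplemental Material contains the proofs.

*Conclusions and Outlook -* For $r<1$ and bounded teachers, the large deviations of the minimal loss are now determined for all separable regularizers that are bounded below. We have not treated the upper tail for $r\ge1$, where the Wishart argument is unavailable, or unbounded teachers. Nor have we classified the regularizers for which the optimal ansatz is replica symmetric.

---

# Supplemental Material

## S1. Partition function for the minimal loss

Until Sec. S4 C, the signal is fixed and the weights lie in $A^P$ for a fixed finite alphabet $A$. We write $\mathcal E^A$ for the minimum and drop $A$ from $\Phi$ and $\Lambda$. Constants $c,C$ do not depend on $P$, which is always large. We use the Prékopa–Leindler inequality and the Gaussian log-Sobolev, concentration and isoperimetric inequalities in their standard forms [15].

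Let $\mathsf X=(\boldsymbol\epsilon,X)$, which we call the design. Put $W=\mathsf X^\top\mathsf X$ and $\Gamma=P+\|W\|$. A configuration has error vector $\mathbf u=(1,(\boldsymbol\beta-\mathbf w)/\sqrt P)$, residual $\boldsymbol\eta=\mathsf X\mathbf u$ and level $\rho(\mathbf w)=|\mathbf u|^2-1$. Then

$$
H=\tfrac12\mathbf u^\top W\mathbf u+\sum_jg(w_j)\in[0,C\Gamma],\tag{S1}
$$

$$
\mathbb P(\Gamma>tP)\le\mathrm e^{-ctP}\qquad(t\ge C).\tag{S2}
$$

The *shell* $\rho\in I_A$ is the set where $|\rho(\mathbf w)-\rho|\le P^{-1/2}$. If $I_A$ is a point, then $\rho(\mathbf w)$ converges to it uniformly, and we take the shell to be $A^P$. Let $\mathcal E_\rho$ be the minimum of $H$ on the shell, and

$$
Z_\rho=|A|^{-P}\sum_{\mathbf w\in\text{shell}}\mathrm e^{-\gamma H(\mathbf w)},\qquad
\mathcal E^\gamma_\rho=-\frac1\gamma\log Z_\rho\in\Big[\mathcal E_\rho,\ \mathcal E_\rho+\frac{P\log|A|}\gamma\Big].\tag{S3}
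$$

Both $\mathcal E_\rho$ and $\mathcal E_\rho^\gamma$ are concave functions of $W$.

**Lemma 1.** (a) For each $\varepsilon>0$ there is a finite set $R\subset I_A$ with $\min_{\rho\in R}\mathcal E_\rho\le\mathcal E^A+\varepsilon\Gamma$. (b) Widening the shell $\rho$ to half-width $\delta$ lowers $\mathcal E_\rho^\gamma$ by at most $o_\delta(1)\Gamma$.

*Proof.* Assume $I_A$ is not a point. Let $\mathbf w^+$ maximize and $\mathbf w^-$ minimize every $(\beta_j-w_j)^2$. Replace coordinates of $\mathbf w$ by those of $\mathbf w^\pm$, starting with the largest changes of level. After $\lceil fP\rceil$ replacements, $\rho(\mathbf w)$ has covered at least a fraction $f$ of its distance to $\rho(\mathbf w^\pm)$, in steps of size $O(1/P)$. Meanwhile $H$ has changed by at most $C\sqrt f\,\Gamma$.

Every shell in an interval of length $f(\rho(\mathbf w^+)-\rho(\mathbf w^-))$ is thus reached, which gives (a). For (b), take $f=C\delta$. At most $\mathrm e^{o_\delta(1)P}$ configurations have the same image. ∎

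**Lemma 2.** Let $r<1$. Let $\Psi(W)\ge-C_0P$ be concave, with $\mathbb E\,\mathrm e^\Psi\le\mathrm e^{C_0P}$. Then (S2) holds under $\mathbb Q\propto\mathrm e^\Psi\mathbb P$, with constants depending only on $C_0$ and $r$. In particular, for small $\varepsilon$, adding $\varepsilon\Gamma$ to $\Psi$ changes $\log\mathbb E\,\mathrm e^\Psi$ by at most $C\varepsilon P$.

*Proof.* Under $\mathbb Q$, the density of $W$ is proportional to $(\det W)^n\mathrm e^{\Psi-\operatorname{tr}W/2}$, with $n=(N-P-2)/2\ge cP$. Choose $C_1$ with $\mathbb P(\|W\|\le C_1P)\ge1/2$. This event has $\mathbb Q$-probability at least $\mathrm e^{-(2C_0+1)P}$.

If $\|W_0\|\le C_1P$ and $\|W_1\|\ge xC_1P$, then $W_0^{-1}W_1$ has an eigenvalue at least $x$. For $\lambda=D/x$, with $D$ fixed and $x$ large, it follows that

$$
\log\frac{\det((1-\lambda)W_0+\lambda W_1)}{(\det W_0)^{1-\lambda}(\det W_1)^\lambda}\ge\log(1-\lambda+\lambda x)-\lambda\log x\ge\log D-1.
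$$

The Prékopa–Leindler inequality gives

$$
1\ge\mathrm e^{n(\log D-1)-(2C_0+1)P}\,\mathbb Q(\|W\|\ge xC_1P)^{D/x}.
$$

Choose $D$ with $n(\log D-1)\ge(2C_0+2)P$. The last assertion follows from Jensen's inequality. ∎

Define $\mathcal P^\gamma$ by replacing $\min_{w\in A}[\cdots]$ in (3) with $-\gamma^{-1}\log\big(|A|^{-1}\sum_w\mathrm e^{-\gamma[\cdots]}\big)$. Define $\Phi^\gamma_\rho$ and $\Lambda^\gamma$ by (6), using $\mathcal P^\gamma$ and requiring $\nu_a<\gamma$.

**Proposition 3.**

(L) For every $r$ and $0<s<\gamma$, we have $-P^{-1}\log\mathbb E\,\mathrm e^{-s\mathcal E^\gamma_\rho}\to\Phi_\rho^\gamma(s)$.

(U) For $r<1$, we have $P^{-1}\log\mathbb E\exp\int\mathcal E_\rho^\gamma\,\vartheta(\mathrm d\rho)\to\Lambda^\gamma(\vartheta)\in[0,\infty]$.

The same statements hold with $\mathcal E_\rho,\Phi_\rho,\Lambda$, for all $s>0$.

The last assertion follows from the first two by letting $\gamma\to\infty$. Indeed (S3) holds, and $0\le\mathcal P^\gamma-\mathcal P\le\gamma^{-1}\log|A|\sum_a\theta_a$. In Secs. S2 and S3 we fix $\gamma$ and let constants depend on it.

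## S2. Replica structure of the Gibbs measure

### A. Two known facts

**(F1)** [10, Ch. 2]. Consider a bounded, weakly exchangeable, positive semidefinite array $(Q_{\ell\ell'})$ with constant diagonal $T$, and let $\zeta$ be the law of $Q_{12}$. Suppose it obeys the Ghirlanda–Guerra identities

$$
n\,\mathbb E[fQ_{1,n+1}^p]=\mathbb Ef\,\mathbb EQ_{12}^p+\sum_{\ell=2}^n\mathbb E[fQ_{1\ell}^p]\tag{S4}
$$

for all $n,p\ge1$ and all bounded functions $f$ of the first $n$ replicas. Then $\zeta$ is supported on $[0,T]$, and the law of the array is a continuous function of $(\zeta,T)$. If $\zeta$ has finite support containing $T$, the array is sampled from a Ruelle cascade. In general we call it a *cascade array*.

The array determines $\zeta$ almost surely. Indeed, the partition $\{Q\ge t\}$ is Poisson–Dirichlet with parameter $\zeta([0,t))$, and this parameter is the growth exponent of its number of classes.

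**(F2)** [14, Lemma 3 and Theorems 6, 7]. Take a Ruelle cascade with weights $v$, parameters $\zeta_i\in(0,1)$ and independent variables on its non-root nodes. Let $U$ be a function of the variables on the path to a leaf, with $\mathbb E\,\mathrm e^U<\infty$. Starting from $U$, put $U_i=\zeta_i^{-1}\log\mathbb E_i\mathrm e^{\zeta_iU_{i+1}}$. Then $\log\sum v\,\mathrm e^U$ has mean $U_0$, and its variance is bounded in terms of the parameters alone. After reweighting by $\mathrm e^U$, the tree of weights keeps its law. The node variables are then independent of the weights, and follow the transitions tilted by $\mathrm e^{\zeta_i(U_{i+1}-U_i)}$.

### B. Inner and outer randomness

We treat (L) and (U) together. Split the randomness into an *outer* part $\omega$ and an *inner* part $\iota$. Let $\theta$ be a multiple of the law of $\iota$, and put

$$
\Psi(\omega)=-\frac1\gamma\int\log Z(\omega,\iota)\,\theta(\mathrm d\iota),\qquad
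\mathcal F=\log\mathbb E_\omega\mathrm e^\Psi,\qquad \mathbb Q=\mathrm e^{\Psi-\mathcal F}\mathbb P.\tag{S5}
$$

- In case (U) the design is outer. The inner part includes a *label* $\rho$, whose $\theta$-marginal is $\vartheta$, and $Z=Z_\rho$.
- In case (L) everything is inner and $\theta$ has mass one. We take $Z=\sum_iv_iZ_\rho^{(i)}$, where the copies $Z_\rho^{(i)}$ have independent designs and $(v_i)$ is Poisson–Dirichlet with parameter $s/\gamma$. By (F2), $\mathcal F=-s^{-1}\log\mathbb E\,\mathrm e^{-s\mathcal E_\rho^\gamma}$.

For two replicas that use the same design, set

$$
Q=\mathbf u\cdot\mathbf u',\qquad S=\boldsymbol\eta\cdot\boldsymbol\eta'/N.
$$

Set both to zero if the designs differ. Thus $Q$ is the covariance of the residuals of a fresh observation.

From now on we add to $-\gamma H$ the **inner** perturbation

$$
x_0c_P^2Q_{11}+c_P\sum_{p\ge1}2^{-p}x_p\mathsf h_p,\qquad c_P=P^{0.4}.
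$$

The $x_p$ are independent and uniform on $[1,2]$. The $\mathsf h_p$ are independent Gaussian fields with covariances $(Q/Q_{\max})^p$, where $Q_{\max}$ bounds $|Q|$. This changes $\Psi$ by $O(c_P^2)$, uniformly in $\omega$. It preserves concavity in $W$.

Given $\omega$, draw $\iota_1,\iota_2,\dots$ independently. Draw replicas $(n,\ell)$, $\ell\ge1$, from the Gibbs measure $\langle\cdot\rangle_n$ of $\iota_n$. They form the $n$-th *block*. Its *mark* consists of its label, the mean $T$ of $Q_{11}$ and the law $\zeta$ of $Q_{12}$. Here $T$ and $\zeta$ are computed given $\omega$, the label and $x$.

The next lemma also applies, with the same proof, to the interpolating systems of Sec. S3 A.

**Lemma 4.** Along any sequence of realizations $\omega$, every subsequential limit in law of the marked overlap array has the following form, which we call a *structure*.

- There are i.i.d. pairs $(e_n,\text{mark}_n)$ with $e_n\in\ell^2$, and $\zeta_n$ is supported on $[|e_n|^2,T_n]$.
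- Every overlap between blocks $n\ne n'$ equals $e_n\cdot e_{n'}$.
- Given the pairs, the blocks are independent cascade arrays with parameters $(\zeta_n,T_n)$.

In case (L), $e_n=0$ and $\zeta_n(\{0\})\ge s/\gamma$.

*Proof.* Given $\omega$, the label and $x$, the variance of $\log Z$ is $O(P)$, by Gaussian concentration and (F2). Thus $c_P^{-2}\log Z$ has vanishing fluctuations. It is convex in each $x_p$, and its mean has bounded slope. The standard convexity argument [10, Sec. 3.2] shows that $Q_{11}$ and each $\mathsf h_p/c_P$ concentrate, on average over $x$ and uniformly in $\omega$. Gaussian integration by parts then gives (S4), up to $o(1)\|f\|_\infty$, for arbitrary functions $f$ of the replicas.

In case (L), different blocks have overlap zero. Two replicas of one block lie in different copies with probability $s/\gamma$. So (F1) finishes the proof.

In case (U), let $b_1,b_2,\dots$ be the eigenvectors of $\mathbb E_\iota\langle\mathbf u\mathbf u^\top\rangle$, with decreasing eigenvalues $\lambda_i\le C/i$. They depend on $\omega$ alone. Realize $\mathsf h_1$ as $\mathbf g\cdot\mathbf u/\sqrt{Q_{\max}}$, with $\mathbf g$ standard Gaussian. Integration by parts in the bounded quantity $\mathbb E_\iota[(\mathbf g\cdot b_i)\langle b_i\cdot\mathbf u\rangle]$ gives

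$$
\mathbb E_\iota\big\langle(b_i\cdot\mathbf u-\langle b_i\cdot\mathbf u\rangle)^2\big\rangle\le C/c_P.
$$

Pass to a joint limit with all the coordinates $b_i\cdot\mathbf u^{n\ell}$. They become independent of $\ell$, and define $e_n$. For replicas in different blocks,

$$
\mathbb E\Big[Q-\sum_{i\le d}(b_i\cdot\mathbf u)(b_i\cdot\mathbf u')\Big]^2=\sum_{i>d}\lambda_i^2\le C/d.
$$

Their limiting overlap is therefore $e_n\cdot e_{n'}$.

Within a block, $Q-|e_n|^2$ is positive semidefinite. The function $f$ in (S4) may depend on the mark and on the coordinates $b_i\cdot\mathbf u^{n1}$. So the identities hold conditionally on $(e_n,\text{mark}_n)$, with overlap law $\zeta_n$. Apply (F1) to $Q-|e_n|^2$. ∎

For a structure, put $k=|e|^2$ and $\nu(t)=\gamma\zeta([0,t])$. Define $\kappa,\bar\kappa,G,\Sigma$ as in the main text, with $\int\cdots\mathrm d\theta$ in place of $\sum_a\theta_a\cdots$. The operator $G$ is trace class. For structures and ansätze alike, write

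$$
\phi(t)=\Sigma_{aa}+\int_k^t\kappa^2,
$$

where $\Sigma_{aa}$ is the diagonal entry for the block or branch in question.

### C. Adding one observation

**Lemma 5.** Let an additional energy $U$, evaluated at the replicas, converge in law jointly with the overlap array. Assume $\mathbb E\langle U^2+\mathrm e^{-2\gamma U}\rangle\le C$. Then the averages $\langle\mathrm e^{-\gamma U}\rangle_n$ and the increment

$$
\Delta=-\gamma^{-1}\int\log\langle\mathrm e^{-\gamma U}\rangle\,\mathrm d\theta
$$

converge jointly with it. Their limits are the corresponding empirical averages of the limiting array.

*Proof.* Each quantity is the conditional mean of a conditionally i.i.d. sequence bounded in $L^2$. So finite sample means approximate it, uniformly in $P$. Apply this first over $\ell$ and then over $n$. The second $L^2$ bound follows from $-\gamma\langle U\rangle\le\log\langle\mathrm e^{-\gamma U}\rangle\le\langle\mathrm e^{-\gamma U}\rangle$. ∎

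**Lemma 6.** Take a cascade array with $\zeta$ supported on $[k,T]$. Let $\eta$ be a Gaussian field with mean $\eta_0$ and covariance $Q-k$. Then

$$
-\gamma^{-1}\mathbb E\log\langle\mathrm e^{-\gamma\eta^2/2}\rangle=\tfrac12\bar\kappa\eta_0^2+\tfrac12\int_k^T\kappa.
$$

Reweighting by $\mathrm e^{-\gamma\eta^2/2}$ preserves the law of the array. Given the array, $\eta$ becomes Gaussian with mean $\bar\kappa\eta_0$ and covariance $\int_k^Q\kappa^2$.

*Proof.* For a finite cascade, the recursion of (F2) at time $t$ equals $-\frac\gamma2[\kappa(t)\eta^2+\int_t^T\kappa]$. On a step $[t,t')$, the tilted transition has mean $\eta\,\kappa(t)/\kappa(t')$ and variance $(t'-t)\kappa(t)/\kappa(t')$. Hence $\kappa(t)\eta_t$ has independent centered Gaussian increments, of variance $(t'-t)\kappa(t)\kappa(t')=\int_t^{t'}\kappa^2$. Since $\kappa(T)=1$, this proves the claims. General $\zeta$ follow from (F1) and the argument of Lemma 5. ∎

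In a structure, a fresh observation has $\eta_0=e_n\cdot z$, where $z$ is an outer standard Gaussian sequence. Its increment is therefore $\Delta=\frac12z^\top Gz+\frac12\int(\int_k^T\kappa)\,\mathrm d\theta$. Since $\kappa=\bar\kappa$ on $[0,k]$,

$$
V:=\log\mathbb E_z\mathrm e^\Delta=\frac12\Big[-\log\det(I-G)-\operatorname{tr}G+\int\Big(\int_0^T\kappa\Big)\mathrm d\theta\Big].\tag{S6}
$$

Here $V=\infty$ unless $G\prec I$.

## S3. Laplace transforms of the minimal loss

### A. Interpolation bound

Fix an ansatz allowed in Proposition 3. We prove that $\liminf\mathcal F/P\ge\mathcal P^\gamma$. Since $\mathcal E^\gamma_\rho\ge0$, we may assume $\sum_a\theta_a\delta_{\rho_a}=\vartheta$ in case (U). We may also assume $\mathcal F<\infty$. The labels are now the branches.

Attach to branch $a$ an inner cascade whose overlap $q\in[k_a,T_a]$ has distribution function $\nu_a/\gamma$ on $[k_a,T_a)$. In case (L), its first level has parameter $s/\gamma$ and indexes the copies; insert a step of length zero if necessary.

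Independently for each $j\le P$, form a field $h_j$ as follows. Take an outer copy of $(h_a)\sim\mathcal N(0,\alpha\Sigma)$, and add an inner Gaussian field on the cascade with covariance $\alpha\int_{k_a}^q\kappa_a^2$. Let $\mathcal F(i,v)$ be (S5) for the system with $i$ observations and the extra energy $-\sqrt v\sum_jh_j(\beta_j-w_j)$. It is finite for $i\le N$, and $\mathcal F(N,0)=\mathcal F$.

At $(i,v)=(0,1)$, add $\hat\chi_aP(\rho(\mathbf w)-\rho_a)=o(P)$ to the energy and remove the shell constraint. By (F2),

$$
\liminf\frac{\mathcal F(0,1)}P\ge\mathcal P^\gamma-\frac\alpha2\Big(\mathcal R+\sum_a\theta_a\rho_a\Big).\tag{S7}
$$

Gaussian integration by parts gives $\partial_v\mathcal F=\frac{\alpha P}2\mathbb Q[Y]$, where the bounded quantity $Y(\omega)$ is

$$
Y=\sum_{a,b}\theta_a\theta_b\Sigma_{ab}(\bar Q_{ab}-1)-\gamma\sum_a\theta_a\mathbb E_\iota\big\langle\phi_a(T_a)(Q_{11}-1)-\phi_a(q_{12})(Q_{12}-1)\big\rangle_a.\tag{S8}
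$$

Here $\bar Q_{ab}$ is the mean overlap between independent blocks with labels $a$ and $b$. In case (L), replicas in different copies contribute nothing, because $\phi(0)=0$.

By Jensen's inequality, $\mathcal F(i+1,v)-\mathcal F(i,v)\ge\mathbb Q[V_P]$. Here $V_P(\omega)=\log\mathbb E\,\mathrm e^\Delta\ge0$, and the expectation is over one fresh observation. We claim that, uniformly in $\omega,i,v$,

$$
2V_P-Y\ge\mathcal R+\sum_a\theta_a\rho_a-o(1).\tag{S9}
$$

Take any sequence $(\omega,i,v)$ and pass to a limiting structure, denoted by tildes. Include in each mark the joint law of $(Q,q)=(Q_{12},q_{12})$. By (F2), $q$ has the law prescribed by its branch. By the shell constraint, $\tilde T=T_a$. Lemma 5 and Fatou's lemma give $\liminf V_P\ge\tilde V$, so we may assume $\tilde G\prec I$. Put $D=1/\tilde\kappa(0)$ and $D_a=1/\bar\kappa_a$. We bound (S6) in three steps.

*The scalar term.* We have $1/\tilde\kappa(t)=1+\gamma(T_a-\mathbb E\max(Q,t))$, and the same formula links $\kappa_a$ and $q$. Convexity of $1/x$ and of $\max(\cdot,t)$ gives

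$$
\tilde\kappa(t)\ge\kappa_a(t)+\gamma\kappa_a(t)^2\,\mathbb E[\mathbf 1_{q>t}(Q-q)].
$$

Integrate over $[k_a,T_a]$. Using $\tilde\kappa\ge1/D$ on $[0,k_a]$ and $\gamma\mathbb E(Q-q)=D_a-D$, we get

$$
\int_0^{T_a}\tilde\kappa\ge\frac{k_a}D+\int_{k_a}^{T_a}\kappa_a+\Sigma_{aa}(D-D_a)+\gamma\,\mathbb E[\phi_a(q)(Q-q)].\tag{S10}
$$

*The determinant.* On $L^2(\theta)$, let $\hat G$ have kernel $\tilde e\cdot\tilde e'/\sqrt{DD'}$, and let $M$ have kernel $\sqrt{DD'}\,\Sigma_{aa'}$. Both are positive and trace class, and $\hat G$ has the same nonzero spectrum as $\tilde G$. Apply $\log x\le x-1$ to the spectrum of $(I-\hat G)(I+M)$:

$$
-\log\det(I-\tilde G)-\operatorname{tr}\tilde G\ge\sum_{a,b}\theta_a\theta_b\Sigma_{ab}\bar Q_{ab}+\log\det(I+M)-\int D\,\Sigma_{aa}\,\mathrm d\theta.\tag{S11}
$$

*The dependence on $D$.* By (2), $\det(I+M)=\det M_0/\det(I-G)$, where

$$
M_0=I-G+\int\frac D{D_a}\,\bar\kappa_ae_ae_a^\top\,\mathrm d\theta.
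$$

If $b$ is a unit eigenvector of $M_0$, its eigenvalue is a convex combination of $1$ and the ratios $D/D_a$. The ratios carry the weights $\bar\kappa_a(b\cdot e_a)^2\,\mathrm d\theta$. Use Jensen's inequality and $\log x\ge1-1/x$, and sum over an eigenbasis:

$$
\log\det(I+M)\ge-\log\det(I-G)+\int k_a\Big(\frac1{D_a}-\frac1D\Big)\mathrm d\theta.\tag{S12}
$$

Insert (S10)–(S12) into $2\tilde V-Y$. Every occurrence of $D$, $Q$ and $\bar Q$ cancels. What remains is

$$
-\log\det(I-G)+\sum_{a,b}\theta_a\theta_b\Sigma_{ab}+\sum_a\theta_a\Big[k_a\bar\kappa_a-\frac{\Sigma_{aa}}{\bar\kappa_a}+\int_{k_a}^{T_a}\kappa_a+\int_{k_a}^{T_a}\nu_a\,\mathrm d\big((t-1)\phi_a\big)\Big].
$$

Since $\kappa_a'=\nu_a\kappa_a^2$, integration by parts evaluates the last integral as

$$
\rho_a+\bar\kappa_a(1-k_a)+\Sigma_{aa}(1/\bar\kappa_a-1)-\int_{k_a}^{T_a}\kappa_a^2.
$$

This proves (S9).

Finally let $\mathcal G(\lambda)=\mathbb E\,\mathcal F(i,1-\lambda)$ with $i\sim\mathrm{Bin}(N,\lambda)$. Then

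$$
\mathcal G'(\lambda)=N\,\mathbb E_{\mathrm{Bin}(N-1,\lambda)}[\mathcal F(i+1,1-\lambda)-\mathcal F(i,1-\lambda)]-\mathbb E_{\mathrm{Bin}(N,\lambda)}\partial_v\mathcal F\ \ge\ -CP.
$$

For $0<\lambda<1$, the two binomial laws are at total variation distance $o(1)$. So (S9) gives $\liminf\mathcal G'/P\ge\frac\alpha2(\mathcal R+\sum_a\theta_a\rho_a)$. Integrate using Fatou's lemma and add (S7). This proves the lower bounds in Proposition 3.

### B. Cavity bound

In case (U), assume for now that $\limsup\mathcal F/P<\infty$.

**Reductions.** After a permutation, two signals with the same profile differ by $o(\sqrt P)$ in norm. By Lemma 1(b), their shell free energies differ by $o(1)\Gamma$. Such errors change $\mathcal F$ by $o(P)$. In case (U) this is Lemma 2. In case (L) it follows from (S2), since the tilt $Z_\rho^{s/\gamma}/\mathbb EZ_\rho^{s/\gamma}$ is at most $\mathrm e^{CP}$.

We may therefore use one infinite teacher sequence in which every window of length $B$ has empirical law within $o_B(1)$ of $\pi$. For example, evaluate the quantile function of $\pi$ at $j\sqrt2$ modulo one.

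Next replace each shell $\rho_0$ by the penalty $KP(\rho(\mathbf w)-\rho_0)^2$. No penalty is needed if $I_A$ is a point. This raises $\mathcal F$ by at most $O(K)$. On $\Gamma\le CP$, configurations with $|\rho(\mathbf w)-\rho_0|>CK^{-1/2}$ have exponentially small Gibbs weight. By Lemma 1(b), $\mathcal F$ therefore falls by at most $o_K(1)P$.

The design used by a replica satisfies (S2) under the tilted law, with constants independent of $K$. Moreover the maximum of the perturbation is $o(P)$, outside an event of superexponentially small probability. Hence, in every limit,

$$
S_{11}\le C,\qquad|T-1-\rho_0|\le CK^{-1/2},\tag{S13}
$$

with $C$ independent of $K$. Write $\mathcal F_P$ for this modified system.

**Uniform integrability.** Compare a system with a larger one that has a bounded number of extra rows and columns, coupled as below. Let $\omega$ be the old outer variables and $\omega'$ the new ones, and put $\Delta=\Psi_{\rm new}-\Psi_{\rm old}$. We claim that $\mathrm e^\Delta$ is uniformly integrable under $\mathbb Q_{\rm old}\otimes\mathbb P$. Only case (U) needs proof.

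The gradient of $\Psi_{\rm new}$ in a new column has squared norm at most $C\Gamma/P$. In a new row $i$, the squared norm is at most $C\int\langle\eta_i^2\rangle\,\mathrm d\theta$. Rows are exchangeable under $\mathbb Q_{\rm new}$, so both have bounded $\mathbb Q_{\rm new}$-mean. By the log-Sobolev inequality, the conditional law of $\omega'$ given $\omega$ has bounded mean relative entropy with respect to the Gaussian law.

If $\omega'$ were resampled from the Gaussian law, $\Delta$ would be tight, because $\Gamma/P$ is tight. The entropy bound transfers this tightness to $\mathbb Q_{\rm new}$. Now

$$
(\mathbb Q_{\rm old}\otimes\mathbb P)[\mathrm e^\Delta\mathbf 1_E]=\mathrm e^{\mathcal F_{\rm new}-\mathcal F_{\rm old}}\,\mathbb Q_{\rm new}(E).
$$

Taking $E=\{\Delta\le L\}$ with $L$ large bounds the prefactor. Taking $E=\{\Delta>L\}$ then proves the claim.

**Overlaps of residuals.** Remove one observation. By Lemma 4, the remaining system converges along a subsequence to a mixture of structures. Restore the observation, using Lemmas 5 and 6 and uniform integrability.

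The reweighted limit is again a mixture of structures, and $G\prec I$ almost surely because $\mathbb E\,\mathrm e^\Delta<\infty$. The outer tilt gives $z$ the covariance $(I-G)^{-1}$. Given the structure and the array, the restored residuals are thus centered Gaussian, with covariance

$$
\hat S=\begin{cases}\Sigma_{nn'}&\text{between blocks }n\ne n',\\ \phi_n(Q)&\text{within block }n.\end{cases}\tag{S14}
$$

This covariance is a function of the infinite array $Q$. Indeed, $Q$ determines each $\zeta_n$ by (F1). For $p\ge1$, the number $e_n^\top G^pe_{n'}$ is an empirical average over other blocks. Expanding $(I-G)^{-1}$ expresses (S14) through these data.

On the other hand, the tilt and the Gibbs measure depend on each design only through $W$. By left rotation invariance, given both arrays $(Q,S)$, the residuals of one observation are asymptotically centered Gaussian with covariance $S$. A variance mixture of centered Gaussians is Gaussian only if the variance is constant, as the fourth moment shows. Apply this conditionally on $Q$ to linear combinations of the residuals. We obtain $S=\hat S$ in the limit.

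In particular, (S13) gives

$$
\operatorname{tr}\,G(I-G)^{-1}=\int\Sigma_{aa}\,\bar\kappa^{-1}\,\mathrm d\theta\le C.
$$

So $I-G\succeq cI$ and $V\le C$, uniformly in $K$.

**Adding predictors.** Pass from $P$ to $P+B$. Put $\tau_j=\beta_{P+j}-w_{P+j}$. The residuals of the old observations can be realized as

$$
\boldsymbol\eta'=\sqrt{\frac P{P+B}}\,\boldsymbol\eta+\frac1{\sqrt{P+B}}\sum_{j=1}^B(\mathbf a_j+\tau_j\mathbf b_j),
$$

with fresh standard Gaussian vectors $\mathbf a_j,\mathbf b_j$. The mean and covariance of the perturbation change by $O(c_P^2/P)$. By Gaussian interpolation, this changes $\Psi$ by $o(1)$.

Write $\rho=\rho(\mathbf w)$ and $\hat\chi=\frac\alpha2+2K(\rho-\rho_0)$. Up to $O(1/P)$, each new predictor increases the shell penalty by

$$
K(\rho-\rho_0)^2+2K(\rho-\rho_0)(\tau_j^2-\rho)\le\Big(\hat\chi-\frac\alpha2\Big)(\tau_j^2-\rho_0).
$$

Expand $|\boldsymbol\eta'|^2$ and use the law of large numbers for the fresh vectors. The limiting energy increment of the predictors is at most

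$$
\sum_{j=1}^B\Big[\hat\chi\tau_j^2+z_j\tau_j+g(w_{P+j})+\Big(\frac\alpha2-\hat\chi\Big)\rho_0+\frac\alpha2(1-S_{11})+z_j^0\Big].\tag{S15}
$$

Here $z_j,z_j^0$ are independent Gaussian fields with covariance $\alpha S$. There are also at most $\alpha B+1$ new observations. The moment hypothesis of Lemma 5 holds by (S2).

Condition on the limiting structure. By (F2), independent inner fields contribute additively to $\Delta$. The outer fields are independent too, so $\mathbb E\,\mathrm e^\Delta$ factorizes. By (S14), the contributions to its logarithm are as follows.

- The first three terms of (S15) give the integrand in the first term of (4), at $\beta_{P+j}$ and inverse temperature $\gamma$.
- The fourth gives $\int(\frac\alpha2-\hat\chi)\rho_0\,\mathrm d\theta$.
- The inner part of $z_j^0$ gives $-\frac\alpha2\int\nu\kappa^2=-\frac\alpha2(1-\bar\kappa)$ per unit weight. So the last two terms together give $\frac\alpha2[\iint\Sigma\,\mathrm d\theta\,\mathrm d\theta+\int(\bar\kappa-\phi(T))\,\mathrm d\theta]$.
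- Each new observation gives $V$.

Moreover $2V+\iint\Sigma\,\mathrm d\theta\,\mathrm d\theta+\int(\bar\kappa-\phi(T))\,\mathrm d\theta=\mathcal R$. For fixed $K$, the single-site term is uniformly Lipschitz in $\beta$. We conclude that

$$
\limsup_P(\mathcal F_{P+B}-\mathcal F_P)\le B\sup\mathcal P^\gamma+o(B).\tag{S16}
$$

Here the supremum is over the limiting structures, and the second term of (4) is evaluated at the nominal levels $\rho_0$.

**From structures to ansätze.** Approximate $(e,\zeta,T,\hat\chi)$ by a finitely valued function of the block. Take $e$ finite-dimensional, and $\zeta$ finitely supported with atoms at $|e|^2$ and $T$. In case (L), keep $e=0$ and $\zeta(\{0\})\ge s/\gamma$. Then $G$ converges in trace norm. The potentials are continuous in these parameters, by (F1) and Lemma 5, and uniformly Lipschitz in $h$. Thus $\mathcal P^\gamma$ converges.

Next dilate each interval $[0,T]$ to $[0,1+\rho_0]$, rescaling $e$ accordingly. By (S13) and $I-G\succeq cI$, this changes $\mathcal R$ and all field covariances by $O(K^{-1/2})$. The single-site term changes by the same order, uniformly in $\hat\chi$, by the integration by parts used in (S8).

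The result is an admissible ansatz. In case (L) it has $e=0$, so its value is an average of one-branch values. Sum (S16) over successive increments, then let $B\to\infty$ and $K\to\infty$. This proves the upper bounds in Proposition 3, under the finiteness assumption in case (U).

**Removing the finiteness assumption.** Suppose $\Lambda^\gamma(\vartheta)<\infty$. If the limsup is finite for $\lambda\vartheta$ with $\lambda\le1$, we have just shown that it is at most $\Lambda^\gamma(\vartheta)$. Since $\mathcal E^\gamma_\rho\le C\Gamma$, Lemma 2 then makes it finite for $(\lambda+\varepsilon)\vartheta$, with $\varepsilon>0$ independent of $\lambda$. Starting at $\lambda=0$, we reach $\lambda=1$. Proposition 3 is proved. ∎

## S4. The full distribution of the minimal loss

### A. Lower tail for a finite alphabet

We first show that $\Phi_\rho^\gamma$ is differentiable on $(0,\gamma)$. It is concave, as a limit of concave functions. It therefore suffices to show that it is locally semiconvex.

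The substitution $\nu\mapsto\nu+\varepsilon(\gamma-\nu)$ maps the admissible step functions for $s$ onto those for $s+\varepsilon(\gamma-s)$. By the Cole–Hopf transformation, the potential solves

$$
\partial_tm+\frac\alpha2\kappa^2\big(m_{hh}-\nu m_h^2\big)=0.
$$

By (F2), its $h$-derivatives of positive order are multiples of averaged cumulants of the bounded variable $\beta-w$. So they are bounded uniformly in $\nu,\hat\chi,\beta$.

Differentiate the equation in $\varepsilon$ and $h$. The functions $m_\varepsilon,m_{\varepsilon h},m_{\varepsilon hh},m_{\varepsilon\varepsilon}$ solve, in this order, linear parabolic equations with bounded coefficients, bounded sources and zero terminal data. The Feynman–Kac formula bounds each in turn. Hence $|\partial_\varepsilon^2\mathcal P^\gamma|\le C$ uniformly, and the supremum is locally semiconvex.

Suppose now that $J=\sup_s\{\Phi_\rho(s)-s\xi\}<\infty$, and let $\xi'>\xi$. By (S3), for large $\gamma$,

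$$
\Phi_\rho^\gamma(s)-s\xi'\le J-s(\xi'-\xi)/2.
$$

The left side tends to zero as $s\downarrow0$ and is negative near $s=\gamma$. So either its derivative vanishes at some $s$, or that derivative is negative throughout.

Under the tilt $\mathrm e^{-s\mathcal E_\rho^\gamma}$, differentiability forces $\mathcal E_\rho^\gamma/P\to(\Phi^\gamma_\rho)'(s)$. Undoing the tilt costs $\Phi_\rho^\gamma(s)-s(\Phi_\rho^\gamma)'(s)$ in the exponent. In the first case this is at most $J$. In the second it tends to zero as $s\downarrow0$. Since $\mathcal E^A\le\mathcal E_\rho^\gamma$, we obtain, for every $\xi'>\xi$,

$$
\liminf P^{-1}\log\mathbb P(\mathcal E^A\le P\xi')\ge-\psi_A^-(\xi),\qquad
\psi_A^-(\xi)=\inf_\rho\sup_s\{\Phi_\rho(s)-s\xi\}.\tag{S17}
$$

Conversely, Lemma 1(a), (S2), a union bound and Chernoff's inequality give, for every $\xi'>\xi$,

$$
\limsup P^{-1}\log\mathbb P(\mathcal E^A\le P\xi)\le-\psi_A^-(\xi').\tag{S18}
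$$

### B. Upper tail for a finite alphabet

Let $r<1$. We show that

$$
-P^{-1}\log\mathbb P(\mathcal E^A\ge P\xi)\to\psi_A^+(\xi):=\sup_\vartheta\{|\vartheta|\xi-\Lambda(\vartheta)\}.\tag{S19}
$$

The upper bound on the probability follows from Chernoff's inequality, since $\mathcal E^A\le\mathcal E_\rho$. Also $\mathcal E^A$ is at least the unregularized minimum, which has law $\frac12\chi^2_{N-P}$. So the convex functions $\psi_A^+$ are locally bounded, and hence locally Lipschitz, uniformly in $A$.

For a finite set $R\subset I_A$, put

$$
J_P(\mathbf x)=-P^{-1}\log\mathbb P(\mathcal E_\rho\ge Px_\rho\text{ for all }\rho\in R).
$$

The Wishart density is log-concave and each $\mathcal E_\rho$ is concave in $W$. By Prékopa's theorem, $J_P$ is convex. It is nondecreasing, and the same $\chi^2$ comparison bounds it locally, uniformly in $P$.

Let $\vartheta_P\ge0$ be a subgradient at $\xi\mathbf 1$. Pass to a subsequence with $\vartheta_P\to\vartheta$ and $J_P(\xi\mathbf 1)\to J$. Use the subgradient inequality to bound the probability of each unit cell, in the coordinates where $\vartheta>0$, and sum over cells. For $0<\lambda<1$ this gives

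$$
\mathbb E\exp\Big(\lambda\int\mathcal E_\rho\,\mathrm d\vartheta\Big)\le C_\lambda\,\mathrm e^{P(|\vartheta_P|\xi-J_P(\xi\mathbf 1))}.
$$

By Proposition 3, $J\le|\vartheta|\xi-\Lambda(\lambda\vartheta)$. Letting $\lambda\uparrow1$ gives $J\le\psi_A^+(\xi)$. Lemma 1(a), (S2) and the continuity of $\psi_A^+$ complete the proof of (S19).

### C. General regularizers with $r<1$

Since $\mathcal E\le\mathcal E^A$, one bound in each tail follows from (S17) and (S19). We prove the other two.

Fix $L$ large and $w_0$ with $g(w_0)<\infty$. For suitable constants, the convex event

$$
\Omega=\{cP\,I\preceq W\preceq CP\,I\}
$$

has probability at least $1-\mathrm e^{-LP}$. For the lower inequality, use an $\varepsilon$-net of size $(3/\varepsilon)^{P+1}$ and the Gaussian small-ball bound $(C\varepsilon)^N$. On $\Omega$, comparison with $w_0\mathbf 1$ shows that near-minimizers of all the problems below have $|\mathbf u|\le C$. Their minima are therefore $C$-Lipschitz in $W$ on $\Omega$. These constants do not depend on the alphabet.

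Given $\delta>0$, a near-minimizer has at most $\delta P$ coordinates outside $[-M,M]$, where $M=C/\sqrt\delta$. Choose a finite $A\ni w_0$ such that each $w\in[-M,M]$ with $g(w)<\infty$ has some $w'\in A$ with $|w-w'|\le\delta$ and $g(w')\le g(w)+\delta$. One point from each short interval suffices.

For $J\subset\{1,\dots,P\}$ with $|J|=\lceil\delta P\rceil$, let $\mathcal E_J$ be the minimum when the weights in $J$ are real and unpenalized and the others lie in $A$. There are $\mathrm e^{o_\delta(1)P}$ such sets. We have

$$
\mathcal E_J\le\mathcal E^A,\qquad\text{and}\qquad\min_J\mathcal E_J\le\mathcal E+C\delta P\ \text{ on }\Omega.\tag{S20}
$$

**Lemma 7.** Given $\varepsilon>0$, let $\delta$ be small enough. Then, for each $J$, the laws of $\mathcal E_J$ and $\mathcal E^A$ can be coupled so that $\mathcal E^A\le\mathcal E_J+\varepsilon P$ outside an event of probability at most $2\mathrm e^{-LP}$.

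*Proof.* Minimizing over the weights in $J$ projects out $|J|$ independent Gaussian columns. So $\mathcal E_J$ is distributed as the $A$-valued problem on $J^c$ with $N-|J|$ observations.

A $d$-dimensional Wishart matrix with $n\ge d$ observations can be written $O\mathsf B^\top\mathsf BO^\top$ [16]. Here $O$ is Haar and $\mathsf B$ is an independent bidiagonal matrix with independent entries. Its diagonal is $\chi_n,\dots,\chi_{n-d+1}$, and its off-diagonal is $\chi_{d-1},\dots,\chi_1$.

Take $d=P-|J|+1$. Couple $n=N$ and $n=N-|J|$ with the same $O$ and the same off-diagonal entries, and couple the diagonals by quantiles. All diagonal degrees of freedom lie in $[cP,CP]$. The Cramér rate $(x-1-\log x)/2$ is continuous and strictly monotone on each side of $1$. Hence corresponding quantiles at levels between $\mathrm e^{-2LP}$ and $1-\mathrm e^{-2LP}$ differ by $o_\delta(1)\sqrt P$.

Outside probability $\mathrm e^{-LP}$, the two Wishart matrices thus differ by $o_\delta(1)P$ in operator norm. Realize the first as a principal submatrix of $W$. On $\Omega$, extend the minimizer of the second problem by $w_0$ on $J$. This costs $o_\delta(1)P$. ∎

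*Lower tail.* By (S20) and Lemma 7,

$$
\mathbb P(\mathcal E\le P\xi)\le\mathrm e^{o_\delta(1)P}\big[\mathbb P(\mathcal E^A\le P(\xi+2\varepsilon))+3\mathrm e^{-LP}\big].
$$

Apply (S18), and let $\delta\to0$, $\varepsilon\to0$ and $L\to\infty$. The exponent is at least $\psi_\pi^-(\xi)$.

*Upper tail.* Take $L>\psi_\pi^+(\xi+1)+1$. Let $\mathbb Q$ be the law of $W$ conditioned on the convex event $\Omega\cap\{\mathcal E^A\ge P\xi\}$. By (S20), Lemma 7 and the uniform Lipschitz bound on $\psi_A^+$,

$$
\mathbb Q(\mathcal E_J\ge P\xi)\ge\frac{\mathbb P(\mathcal E^A\ge P(\xi+\varepsilon))-3\mathrm e^{-LP}}{\mathbb P(\mathcal E^A\ge P\xi)}\ge\mathrm e^{-C\varepsilon P}.
$$

On $\Omega$, the Hessian of the Wishart potential is at least $c/P$ in the Hilbert–Schmidt metric. Concentration for strongly log-concave measures [15] gives

$$
\mathbb Q\big(|\mathcal E_J-\mathbb Q[\mathcal E_J]|>tP\big)\le2\mathrm e^{-ct^2P},
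$$

with $c$ independent of $\delta$. The two estimates imply $\mathbb Q(\mathcal E_J<P(\xi-C\sqrt\varepsilon))\le2\mathrm e^{-\varepsilon P}$. For small $\delta$ this survives a union bound over $J$. By (S20),

$$
\mathbb P\big(\mathcal E\ge P(\xi-C\sqrt\varepsilon-C\delta)\big)\ge\tfrac14\,\mathbb P(\mathcal E^A\ge P\xi).
$$

Since $\psi_\pi^+=\sup_A\psi_A^+$ is continuous, we conclude that $-P^{-1}\log\mathbb P(\mathcal E\ge P\xi)\to\psi_\pi^+(\xi)$.

### D. Proof of the theorem

*Part 1.* On $\Omega$, $\mathcal E$ equals the infimum of $H$ over $|\mathbf u|\le C$. The square root of this infimum is a $C$-Lipschitz function of the Gaussian matrix $\mathsf X$. Since $L$ is arbitrary, Gaussian isoperimetry has two consequences. Each of $\psi_\pi^\pm$ is strictly monotone wherever it is positive and finite, and they have at most one common zero.

At every $\xi$, one of the two tails has probability at least $1/2$. So the zero sets of $\psi_\pi^\pm$ are closed half-lines that cover $\mathbb R$, and they meet at a single point $\xi^\star$.

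The tail bounds give the large deviation upper bound. Subtracting two tail probabilities and using strict monotonicity gives the lower bound on intervals. The rate function is good by (S2) and $0\le\mathcal E\le C\Gamma$.

*Part 2.* The conditional law of $\mathcal E$ depends only on the empirical law of the teacher. That law lies in a compact space and obeys Sanov's theorem. Part 1 holds along every convergent sequence of empirical laws. Under these hypotheses, the mixture satisfies a large deviation principle whose rate is the infimum of the sum of the two rates [17].

*Part 3.* Equation (S17) holds for all $r$, so only the upper bound on the probability is needed. Let $\mathcal E'$ be the infimum of $H$ over $|\mathbf u|\le C$. We claim that, for $C=C(\xi,\varepsilon,L)$,

$$
\mathbb P(\mathcal E\le P\xi)\le2\,\mathbb P(\mathcal E'\le P(\xi+\varepsilon))+\mathrm e^{-LP}.
$$

Suppose first that $\xi<\alpha\sup g$. On $\{\mathcal E\le P\xi\}$, a near-minimizer then has at most $(1-c)N$ coordinates outside some fixed interval. The net argument above, with a union bound, shows that all sets of that many columns have smallest singular value at least $c'\sqrt P$, outside probability $\mathrm e^{-2LP}$. On $\Gamma\le CP$, the residual and the contribution of the other coordinates are $O(\sqrt P)$. So $|\mathbf u|\le C$.

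Suppose next that $\xi\ge\alpha\sup g$. Choose $w_0$ with $g(w_0)\le\varepsilon/2$. Fit $\lfloor(1-c)N\rfloor$ weights by least squares and set the rest to $w_0$. For small $c$, with probability tending to one, this has $|\mathbf u|\le C$ and $H\le P(\xi+\varepsilon)$. The claim follows.

Now define $A$ and $\mathcal E_J$ as before, keeping the norm bound on the coordinates outside $J$. Then $\min_J\mathcal E_J\le\mathcal E'+C\delta P$ on $\Gamma\le CP$. Given a minimizer of the reduced problem, add $|J|$ fresh rows and $|J|$ fresh columns with weight $w_0$. With conditional probability at least $1/2$, this costs $O(\sqrt\delta P)$. Hence, for bounded $\xi$,

$$
\mathbb P(\mathcal E_J\le P\xi)\le2\,\mathbb P\big(\mathcal E^A\le P(\xi+C\sqrt\delta)\big).
$$

A union bound over $J$ and (S18) finish the proof. ∎

## S5. Comparison with the replica-symmetric prediction

### A. The replica-symmetric action

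Take one branch with $\rho=q_0$. Give $\nu$ a last step of length $\varepsilon$ and height $\chi/\varepsilon$. For $s>0$, put $\theta=1$, $e=0$, and $\nu=s$ before this step. For $s<0$, put $\theta=-s$ and $k=T-\varepsilon$.

As $\varepsilon\to0$, the last step only replaces $\hat\chi$ by $\hat\chi-\alpha\chi/(2(1+\chi))$. Rename this value $\hat\chi$, and set

$$
D=1+\chi+s(1+q_0),\qquad 2s\hat q_0=\alpha\Big(\frac1D-\frac1{1+\chi}\Big).
$$

The total field variance tends to $-2\hat q_0$. Both $-s\mathcal P$ (for $s>0$) and $\mathcal P$ (for $s<0$) tend to

$$
s(\hat q_0\chi+q_0\hat\chi)+s^2q_0\hat q_0-\frac1{2r}\log\frac D{1+\chi}+\int\log\mathbb E_z\,\mathrm e^{-s\,m(T,\sqrt{-2\hat q_0}\,z;\beta)}\,\pi(\mathrm d\beta),
$$

where $z$ is standard Gaussian. At fixed order parameters, subtracting $\mathrm{KL}(\pi\|p)$ and maximizing over $\pi$ moves the teacher average inside the logarithm. The result is the action in Eq. (7) of [1], with weights in $A$.

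### B. A non-convex rate function for Ridge

Let $r<1$ and $p=(1-\mathrm e^{-c})\delta_0+\mathrm e^{-c}\delta_1$. First impose $\mathbf w=0$. If a fraction $x$ of the teacher entries equal $1$, the loss $\mathcal E_0$ has law $\frac12(1+x)\chi_N^2$. With $j(t)=t-1-\log t$, its rate function is

$$
\psi_0(\xi)=\min_{0\le x\le1}\Big\{\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(\mathrm e^{-c})\big)+\frac\alpha2\,j\Big(\frac{2\xi}{\alpha(1+x)}\Big)\Big\}.
$$

For $1\le y\le4$,

$$
\lim_{c\to\infty}\frac{\psi_0(cy)}c=\min_{0\le x\le1}\Big\{x+\frac y{1+x}\Big\}=2\sqrt y-1.
$$

This limit is strictly concave, so $\psi_0$ is not convex for large $c$. Fix such a $c$.

For $g(w)=\lambda w^2/2$, completing the square gives

$$
0\le\mathcal E_0-\mathcal E\le\frac{|X^\top\mathbf y|^2}{2\lambda P}\le\frac{C\Gamma^2}{\lambda P}.
$$

By (S2), the Ridge rate functions epi-converge to $\psi_0$ as $\lambda\to\infty$. Epi-convergence preserves convexity. So for all large $\lambda$ the Ridge rate function is not convex, and it is not a Legendre transform.
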